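\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bE}{\overline{\mathbf{E}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Communication Cost of Unbiased Vector Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gandikota, Kane, Maity and Mazumdar found the number of bits needed to describe an unbiased estimate, of norm at most $R$, of a unit vector in $\R^d$, up to a constant factor and an additive $O(\log d)$ term. We show that for all $1<R\le\sqrt d$ this number is at least $L-1.2$, where
\[
L=\frac{d-1}{2}\log\frac{R^2}{R^2-1}+\log\frac{d^{3/2}}{R}.
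\]
Known coverings of the sphere match this within $\log\ln(1+d/R^2)+O(1)$ bits. For variable length codes and $R^2\le d/(3\ln d)$, we show that the optimal entropy is $L+O(1)$. Our main inequality is exact for $2d$ points: the cross-polytope scheme is the unique quantizer of that size with the least worst-case variance. Geometrically, we prove that every covering of the sphere by equal caps smaller than a hemisphere has density $\Omega(d)$, and that the cross-polytope gives the optimal covering by $2d$ caps in every dimension. Finally, we improve the Coxeter--Few--Rogers lower bound for covering Euclidean space with equal balls by a constant factor.
\end{abstract}

\section{Introduction}
In distributed stochastic gradient descent (SGD), workers compress their gradients before sending them to a server. The usual convergence guarantees survive if the compressed gradient is unbiased and has a small second moment. It is therefore natural to ask how many bits such an estimate requires.

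The vqSGD framework of Gandikota, Kane, Maity and Mazumdar \cite{vqsgd} makes this a question about point sets. If a finite set $C\subset\R^d$ satisfies
\begin{equation}\label{cond:hull}
B_d(0,1)\subseteq\conv(C)\subseteq B_d(0,R),
\end{equation}
then each unit vector is the mean of a random point of $C$, and naming that point takes $\log|C|$ bits. Let $m(d,R)$ be the least size of such a set. The main theorem of \cite{vqsgd} states that $\log m(d,R)$ is $\Omega(d/R^2)$ and, for $5\le R\le6\sqrt d$, is $O(d/R^2+\log d)$.

The literature on sphere coverings gives more. Let $\sigma_R$ be the fraction of the unit sphere inside a cap of angular radius $\arccos(1/R)$. Then $m(d,R)$ is the number of such caps needed to cover the sphere, and for $R\le\sqrt d$,
\begin{equation}\label{eq:known}
\frac1{\sigma_R}\le m(d,R)\le O\Big(\frac{d\,\ln(1+d/R^2)}{\sigma_R}\Big).
\end{equation}
The upper bound is due to B\"or\"oczky and Wintsche \cite{BW}. The two sides differ by a factor of order $d$ or more. A conjecture going back to Coxeter, Few and Rogers \cite{CFR} predicts that this factor belongs in the lower bound. To our knowledge this was previously established only when $R^2=1+O(1/d)$ or $R^2=\Omega(d)$; see Sec.~\ref{sec:rel}.

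\paragraph{Our Contribution:}
We prove that the factor $d$ is needed throughout the range:
\[
m(d,R)\ge e^{-3/2}\,\frac d{\sigma_R}\qquad\text{for all } d\ge3,\quad 1<R\le\sqrt d
\]
(Theorem~\ref{thm:bits}). This determines the communication cost up to an additive $\log\ln(1+d/R^2)+O(1)$ bits. For $R>\sqrt d$ the cost is already known within one bit, as $d+1\le m(d,R)\le2d$. The bound also holds if the estimate is bounded only in mean square.

The bound follows from an explicit inequality between the size and the variance of a quantizer (Theorem~\ref{thm:main}). For $2d$ points the inequality is attained, and it shows that the cross-polytope scheme of \cite{vqsgd} is exactly optimal (Theorem~\ref{thm:cp}).

The authors of \cite{vqsgd} also phrase their question in terms of the entropy of the estimate. For that version we remove the doubly logarithmic term too, when $R^2\le d/(3\ln d)$ (Theorem~\ref{thm:entropy}). Lastly, we show that the constant $e^{-3/2}$ can be increased in the limit $R\to1$ for large $d$. This improves the lower bound of \cite{CFR} on the least density $D_n$ of a covering of $\R^n$ by equal balls (Theorem~\ref{thm:euclid}). Table~\ref{tab:results} lists the results.

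The idea behind the factor $d$ is as follows. The facets of $\conv(C)$ cut the sphere into simplices, and every input lies in a simplex with $d$ vertices. The simplices around an average vertex thus fill a fraction $d/|C|$ of the sphere. We integrate along the arcs leaving each vertex, and use convexity to compare this region with a cap of measure $d/|C|$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Quantity & Earlier & This work\\
\hline
$\log m(d,R)-\log(d/\sigma_R)$, all $R\le\sqrt d$ & $\ge-\log d$ & $\ge-2.17$\\
\hline
Entropy $-\log(d/\sigma_R)$, $R^2\le d/(3\ln d)$ & $\le\log\ln(1+d/R^2)+O(1)$ \cite{BW} & in $[-4.5,\,2]$\\
\hline
Least variance with $2d$ points is $d-1$ & $d\le4$, or $C=-C$ \cite{FT,DLMZ,Boro} & all $d$, all $C$\\
\hline
$\liminf D_n/n$ & $\ge e^{-3/2}$ \cite{CFR} & $>e^{-3/2}$\\
\hline
\end{tabular}
\caption{Summary of the results. Bounds for restricted ranges of $R$ are discussed in Sec.~\ref{sec:rel}.}
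\label{tab:results}
\end{table}

\paragraph{Organization:}
Sec.~\ref{sec:rel} reviews earlier work, and Sec.~\ref{sec:prelim} fixes notation and states the results we quote. Sec.~\ref{sec:cells} decomposes the sphere into cells. Sec.~\ref{sec:lb} proves the main inequality and its consequences. Variable length codes are treated in Sec.~\ref{sec:entropy}, and the limit $R\to1$ in Sec.~\ref{sec:euclid}.

\section{Related Work}\label{sec:rel}

{\bf Gradient Quantization:} Tradeoffs between bits and variance are studied in \cite{qsgd,dme,ratq,SSR,ASCR}, among others. These works concern the order or the leading term of the cost. Unbiased quantization onto a fixed grid is also known as dual quantization, and its link with Delaunay triangulations is developed in \cite{PW}. As in \cite{vqsgd}, our decoder is a fixed point set. Our lower bounds do not address schemes that become unbiased only after averaging over randomness shared with the decoder.

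{\bf Covering the Sphere:} The bound $R=\Omega(\sqrt{d/\log(2m/d)})$ for $m$ points is classical \cite{BF,CP,Gluskin}. The conjectured \emph{simplex bound} says that the density $m\sigma_R$ of a covering is at least the density of the caps within a regular simplex. It is implicit in \cite{CFR} and explicit in \cite[Conjecture 6.7.3]{Bbook}. The method of \cite{CFR} applies to angular radii up to $1/\sqrt d$; see \cite[Lemma 6.8.4]{Bbook} and the account in \cite{JM}. The work closest to ours is by Jones and McPartlon \cite{JM}. They prove density $\Omega(d/\sqrt{\log(1+m/d)})$ when $\sigma_R\ge2^{-o(\sqrt d)}$, and they find an uncovered point algorithmically. We remove both the logarithmic loss and the restriction on the radius, though without an algorithm.

That the cross-polytope gives the best covering by $2d$ caps was known for $d=3$ \cite{FT}, for $d=4$ \cite{DLMZ}, and among antipodal configurations \cite{Boro}.

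{\bf Covering Euclidean Space:} The best bounds on $D_n$, as recorded in \cite{Bukh}, are $(e^{-3/2}+o(1))n$ from below \cite{CFR} and $(1/2+o(1))n\ln n$ from above \cite{Dumer}. A recent preprint \cite{OAI} constructs convex bodies whose translative covering density has order $n\log n$; our result concerns the ball.

{\bf Techniques:} Triangulating and summing the solid angles around each vertex is the idea of \cite{CFR}, and Lemma~\ref{lem:near} below is a stability version of their argument. Grouping the facets around a vertex also appears in work on volume approximation \cite{GRS}. Lemma~\ref{lem:weights} uses the positivity of power sums of inner products, as in \cite{Welch,DGS}. The construction in Sec.~\ref{sec:entropy} is a direct application of a theorem of Hayakawa, Lyons and Oberhauser \cite{HLO}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\ge3$, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base $2$. Let $\mu$ be the uniform probability measure on $S^{d-1}$, and let $V$ have law $\mu$. A cap of angular radius $r$ has measure
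\[
\sigma(r)=I(r)/I(\pi),\qquad I(r):=\int_0^r\sin^{d-2}\theta\,d\theta .
\]
For $R>1$ we write $\phi:=\arccos(1/R)$, so that $\sigma_R=\sigma(\phi)$.

\begin{definition}
A \emph{quantizer} with finite point set $C\subset\R^d$ is a measurable randomized map $Q:S^{d-1}\to C$ with $\E[Q(v)]=v$ for every $v$. It is \emph{$R$-bounded} if $C\subseteq B_d(0,R)$. Its \emph{variance} is $\sup_v\E\|Q(v)-v\|^2=\sup_v\E\|Q(v)\|^2-1$.
\end{definition}

The next lemma extends the characterization of Condition~\eqref{cond:hull} in \cite{vqsgd} to mean square bounds.

\begin{lemma}\label{lem:reduce}
Suppose $\E\|Q(v)\|^2\le R^2$ for all $v\in S^{d-1}$, and let $U=\{c/\|c\|:c\in C,\ c\ne0\}$. Then the caps of radius $\phi$ around $U$ cover $S^{d-1}$. Equivalently, $\conv(U)\supseteq B_d(0,1/R)$.
\end{lemma}
\begin{proof}
For a unit vector $v$ we have $1=\E\ip v{Q(v)}\le\max_{u\in U}\ip vu\cdot\E\|Q(v)\|$, so $\max_{u\in U}\ip vu\ge1/R$. This maximum is the support function of $\conv(U)$.
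\end{proof}

In particular $RU$ satisfies \eqref{cond:hull}. So $m(d,R)$ is also the least size of a quantizer with variance at most $R^2-1$, and the least number of caps of radius $\phi$ that cover the sphere.

We quote the following results. The first two are used only for upper bounds.

\begin{fact}[\cite{BW}]\label{fact:BW}
For $1<R\le\sqrt d$ we have $m(d,R)\,\sigma_R\le K\,d\ln(1+d/R^2)$, with $K$ an absolute constant.
\end{fact}

\begin{fact}[{\cite[Theorem 14]{HLO}}]\label{fact:HLO}
Let $Y$ be a random vector in $\R^d$, and suppose that every closed halfspace containing $v$ contains $Y$ with probability at least $\alpha>0$. If $n\ge3d/\alpha$, then the convex hull of $n$ independent copies of $Y$ contains $v$ with probability greater than $1-2^{-d}$.
\end{fact}

\begin{fact}[\cite{Prekopa,Borell}]\label{fact:lc}
Let $Y$ be a real affine function of a random vector with a log-concave density. Then $\Pr[Y\ge s]$ and $\Pr[Y\le s]$ are log-concave in $s$, and $(\E Y^2)^{1/2}\le K\,\E|Y|$, with $K$ an absolute constant.
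\end{fact}

\section{The Cells of a Point Set}\label{sec:cells}
Let $P$ be a polytope with the origin in its interior, and let $u_1,u_2,\dots$ be the unit vectors pointing to its vertices. Triangulate the boundary of $P$ without adding vertices. We call the radial projections of the $(d-1)$-simplices onto $S^{d-1}$ \emph{cells}. We write $j\in T$ if $u_j$ is a vertex of the cell $T$, and $\E_T$ for expectation given $V\in T$.

The $d$ vertices of $T$ form a basis. Let $t_j$ be its coordinate functionals, so that $v=\sum_{j\in T}t_j(v)u_j$ and $T=\{v\in S^{d-1}:t_j(v)\ge0\text{ for all }j\in T\}$. For $v$ in the interior of $T$, let $\theta_j$ be the angle between $v$ and $u_j$. Let $r_j\in(0,\pi)$ be the length of the great circle arc that starts at $u_j$, passes through $v$, and ends on the opposite side of $T$.

\begin{lemma}\label{lem:rays}
Given $V\in T$ and the value of $r_j$, the angle $\theta_j$ has density $\sin^{d-2}\theta/I(r_j)$ on $[0,r_j]$, and $t_j(V)=\sin(r_j-\theta_j)/\sin r_j$. Moreover, for each vertex $j$,
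\begin{equation}\label{eq:angles}
\sum_{T\ni j}\mu(T)\,\E_T\big[1/\sigma(r_j)\big]\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Write $V=\cos\theta\,u_j+\sin\theta\,\omega$. Here $\omega$ is uniform on the unit sphere of $u_j^\perp$, and $\theta$ is independent of $\omega$ with density $\sin^{d-2}\theta/I(\pi)$. We have $t_i(V)=\sin\theta\,t_i(\omega)$ for $i\ne j$, and $t_j(V)=\cos\theta+\sin\theta\,t_j(\omega)$. So $V$ is interior to $T$ exactly when $\omega$ lies in $\Omega_T:=\{\omega:t_i(\omega)>0\text{ for }i\in T,\ i\neq j\}$ and $0<\theta<r_j$, where $\cot r_j=-t_j(\omega)$. This gives the first assertion, and also $\mu(T)\,\E_T[1/\sigma(r_j)]=\Pr[\omega\in\Omega_T]$. The sets $\Omega_T$ with $T\ni j$ are disjoint, because the cells have disjoint interiors.
\end{proof}

For $r\in(0,\pi)$, let $\theta$ have density $\sin^{d-2}\theta/I(r)$ on $[0,r]$, and define
\[
a(r):=\E\Big[\frac{\sin(r-\theta)}{\sin r}\Big],\qquad b(r):=\E[\cos\theta].
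\]
By Lemma~\ref{lem:rays}, $\E_T[t_j]=\E_T[a(r_j)]$ and $\E_T[\cos\theta_j]=\E_T[b(r_j)]$. With $J(r):=\int_0^r\sin^{d-1}\theta\,d\theta$, integration gives
\begin{equation}\label{eq:ab}
I(r)\,b(r)=\frac{\sin^{d-1}r}{d-1},\qquad I(r)\,a(r)=\frac{\sin^{d-1}r}{d-1}-J(r)\cot r .
\end{equation}
Both $a$ and $b$ are positive. In view of \eqref{eq:angles}, the natural variable for them is $1/\sigma(r)$.

\begin{lemma}\label{lem:convex}
As functions of $1/\sigma(r)$, $a$ is convex with negative derivative, and $b$ is strictly concave with positive derivative.
\end{lemma}
\begin{proof}
Let $k:=J/\sin^dr$, and let primes denote derivatives in $r$. From \eqref{eq:ab}, $(Ia)'=kI'$ and $(Ib)'=I'\cos r$. Hence
\[
\frac{da}{d(1/I)}=Ia-Ik,\qquad\frac{db}{d(1/I)}=Ib-I\cos r .
\]
Both expressions tend to $0$ as $r\to0$, and their derivatives in $r$ are $-Ik'$ and $I\sin r$. Also
\[
k'\sin^{d+1}r=\sin^dr-d\,J\cos r=d\int_0^r(\cos\theta-\cos r)\sin^{d-1}\theta\,d\theta>0 .
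\]
So the first expression is negative and decreasing in $r$, and the second is positive and strictly increasing in $r$. The lemma follows since $1/I$ decreases in $r$.
\end{proof}

We also need to control the product of the two means.

\begin{lemma}\label{lem:product}
For every cell $T$, every $j\in T$ and every $r\in(0,\pi/2]$, we have $\E_T[t_j]\,\E_T[\cos\theta_j]\le2\,a(r)\,b(r)$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the cone over $T$, or the cone over the cap of radius $r$ around $u_j$. In both cases
\[
\mathcal K=\{su_j+w:\ w\in\mathcal D,\ s\ge h(w)\},\qquad\mathcal D\subseteq u_j^\perp,
\]
with $h(w)=-t_j(w)$ for the cell and $h(w)=\|w\|\cot r$ for the cap. The function $\tau:=s-h(w)$ is positively homogeneous of degree one. On the sphere it equals $t_j$ in the first case and $\sin(r-\theta)/\sin r$ in the second.

Let $g=su_j+w$ be a standard Gaussian vector, and let $\gamma$ be the standard normal density. Given $g\in\mathcal K$, the variable $\tau$ has the continuous density
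\[
f(x)=\E\big[\gamma(x+h(w))\mathbf 1_{\{w\in\mathcal D\}}\big]\big/\Pr[g\in\mathcal K],\qquad x\ge0 .
\]
Since $\int_h^\infty s\gamma(s)\,ds=\gamma(h)$, we have $\E[s\mid g\in\mathcal K]=f(0)$. The norm of $g$ is independent of its direction. Therefore
\[
f(0)\,\E[\tau\mid g\in\mathcal K]\big/(\E\|g\|)^2
\]
equals $\E_T[t_j]\,\E_T[\cos\theta_j]$ for the cell, and $a(r)b(r)$ for the cap.

For the cell, $\tau$ is linear and $\mathcal K$ is convex. By Fact~\ref{fact:lc}, $\Pr[\tau\ge x\mid g\in\mathcal K]\le e^{-f(0)x}$, so $f(0)\,\E[\tau\mid g\in\mathcal K]\le1$. For the cap, $h\ge0$ and so $f\le f(0)$. Then $\Pr[\tau\ge x\mid g\in\mathcal K]\ge1-f(0)x$, so $f(0)\,\E[\tau\mid g\in\mathcal K]\ge1/2$.
\end{proof}

\section{Lower Bound and Optimal Point Sets}\label{sec:lb}
We can now state the main inequality.

\begin{theorem}\label{thm:main}
Let $m\ge2d$, and define $r\in(0,\pi/2]$ by $\sigma(r)=d/m$. Every quantizer $Q$ with at most $m$ points satisfies
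\[
\sup_{v\in S^{d-1}}\E\|Q(v)\|^2\ \ge\ \frac{d\,a(r)}{b(r)}\ =\ d\left(1-\frac{(d-1)\cos r}{\sin^dr}\int_0^r\sin^{d-1}\theta\,d\theta\right).
\]
\end{theorem}

The proof rests on an inequality for one vertex of one cell. Its right side is affine in the quantity that \eqref{eq:angles} controls.

\begin{lemma}\label{lem:vertex}
Fix $r\in(0,\pi/2]$, and put $a_0=a(r)$, $b_0=b(r)$. There is $\kappa=\kappa(d,r)>0$ with the following property. For a cell $T$ and $j\in T$, let $\bar a_j=\E_T[t_j]$, $\bar b_j=\E_T[\cos\theta_j]$ and $\delta_j=\E_T[1/\sigma(r_j)]-1/\sigma(r)$. Then
\[
\bar a_j\,(2b_0-\bar b_j)\ge a_0b_0\,(1-\kappa\delta_j),
\]
and equality implies $r_j=r$ almost everywhere on $T$.
\end{lemma}
\begin{proof}
Write $\bar a_j=a_0(1+p)$ and $\bar b_j=b_0(1+q)$, so that $p,q>-1$. Compare $a$ and $b$ with their tangent lines at $1/\sigma(r)$ and take expectations. By Lemma~\ref{lem:convex}, there are $\alpha,\beta>0$ depending only on $d$ and $r$ such that
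\[
p\ge-\alpha\delta_j,\qquad q\le\beta\delta_j .
\]
The second inequality is strict unless $r_j=r$ almost everywhere. Put $\kappa=\alpha+\beta$. We must show that $(1+p)(1-q)\ge1-\kappa\delta_j$.
\begin{enumerate}
\item If $pq\le0$, then $(1+p)(1-q)\ge1+p-q\ge1-\kappa\delta_j$.
\item If $p,q<0$, then $\delta_j>0$, and $(1+p)(1-q)\ge1+p\ge1-\alpha\delta_j>1-\kappa\delta_j$.
\item If $p,q>0$, then $\delta_j>0$. Lemma~\ref{lem:product} gives $(1+p)(1+q)\le2$, so $q<1$. Hence $(1+p)(1-q)\ge1-q\ge1-\beta\delta_j>1-\kappa\delta_j$.
\end{enumerate}
Equality can occur only in the first case, and it requires $q=\beta\delta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R^2$ be the supremum. Take $U$ from Lemma~\ref{lem:reduce}, and form the cells of $P=\conv(U)$. Fix a cell $T$, and let $\{x:\ip yx=1\}$ be the hyperplane of the facet it comes from. Then $\ip y{u_j}=1$ for $j\in T$, and $\|y\|\le R$ because $P\supseteq B_d(0,1/R)$.

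The vector $\bar v=\E_T[V]$ satisfies $\bar v=\sum_{j\in T}\bar a_ju_j$ and $\ip{\bar v}{u_j}=\bar b_j$. Consequently,
\[
0\le\|\bar v-b_0y\|^2=\sum_{j\in T}\bar a_j\bar b_j-2b_0\sum_{j\in T}\bar a_j+b_0^2\|y\|^2 .
\]
With Lemma~\ref{lem:vertex}, this gives
\[
b_0^2R^2\ \ge\ \sum_{j\in T}\bar a_j(2b_0-\bar b_j)\ \ge\ a_0b_0\Big(d-\kappa\sum_{j\in T}\delta_j\Big).
\]
Multiply by $\mu(T)$ and sum over the cells. By \eqref{eq:angles}, $\sum_T\mu(T)\sum_{j\in T}\delta_j\le m-d/\sigma(r)=0$. Thus $R^2\ge d\,a_0/b_0$, and \eqref{eq:ab} gives the closed form.
\end{proof}

\begin{remark}
The bound is close to the truth even in low dimensions. For $(d,m)=(3,12)$ it is about $1.5816$, and the icosahedron achieves about $1.5836$. For $(d,m)=(4,120)$ it is about $1.1659$, and the $600$-cell achieves about $1.1672$.
\end{remark}

\subsection{Cross Polytope Scheme}
The scheme of \cite{vqsgd} with point set $C_{cp}=\{\pm\sqrt d\,e_i:1\le i\le d\}$ has variance $d-1$. No point set of the same size does better.

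\begin{theorem}\label{thm:cp}
A quantizer with at most $2d$ points has variance at least $d-1$, with equality only if its point set is a rotation of $C_{cp}$. In particular, $2d$ equal caps that cover $S^{d-1}$ have radius at least $\arccos(1/\sqrt d)$, with equality only if their centers form a regular cross-polytope.
\end{theorem}
\begin{proof}
For $m=2d$ we have $r=\pi/2$, and the bound of Theorem~\ref{thm:main} equals $d$. Suppose it is attained. Then Lemma~\ref{lem:vertex} holds with equality for every cell and vertex, so $t_j(\omega)=-\cot r_j$ vanishes on $\Omega_T$. It follows that $t_j=\ip{\cdot}{u_j}$, and the vertices of every cell are orthonormal.

Fix a cell $T$ and $j\in T$. The cell across the side opposite to $u_j$ shares the other $d-1$ vertices of $T$, so its remaining vertex is $-u_j$. Hence $U=\{\pm u_j:j\in T\}$, and $C$ has exactly one point in each of these directions.

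For $v=\pm d^{-1/2}\sum_{j\in T}u_j$, the proof of Lemma~\ref{lem:reduce} gives $\E\|Q(v)\|\ge\sqrt d$. Since $\E\|Q(v)\|^2\le d$, we get $\|Q(v)\|=\sqrt d$ almost surely. By unbiasedness, each point of $C$ is used for one of these two inputs. So all points have norm $\sqrt d$.

For the last statement, the centers of a covering by caps of radius $\phi$, scaled by $R=1/\cos\phi$, satisfy \eqref{cond:hull}.
\end{proof}

\subsection{Communication Cost}
We now convert Theorem~\ref{thm:main} into bits. Recall that $L=\frac{d-1}2\log\frac{R^2}{R^2-1}+\log\frac{d^{3/2}}R$.

\begin{theorem}\label{thm:bits}
For $1<R\le\sqrt d$ we have $m(d,R)\ge e^{-3/2}d/\sigma_R$. Consequently,
\[
L-1.2\ \le\ \log m(d,R)\ \le\ L+\log\ln(1+d/R^2)+O(1).
\]
\end{theorem}

We first prove two estimates for caps. For $z>0$, define $\vartheta(z)$ by $\sigma(\vartheta(z))=e^{-z}$, and let $\chi(z):=\cos\vartheta(z)$. The densities $\sin^{d-2}\theta$ and $(1-s^2)^{(d-3)/2}$, of the angle from a pole and of its cosine, are log-concave. By Fact~\ref{fact:lc}, $z$ is a convex decreasing function of $\vartheta$ and a convex increasing function of $\chi$. So $\vartheta$ is convex and decreasing, and $\chi$ is concave and increasing. We also use the identity
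\begin{equation}\label{eq:cos2}
d\int_0^r\cos^2\theta\,\sin^{d-2}\theta\,d\theta=I(r)+\cos r\,\sin^{d-1}r,
\end{equation}
which is checked by differentiation.

\begin{lemma}\label{lem:shift}
Let $r\in(0,\pi)$ and $z=\ln(1/\sigma(r))$. Then $b(r)\le\chi(z+1)$ and $\dfrac1{d\,a(r)}\le\chi(z+2)$.
\end{lemma}
\begin{proof}
The angle in the definition of $a$ and $b$ has the law of $\theta=\vartheta(z+\xi)$, where $\xi$ is exponential with mean $1$. Jensen's inequality gives the first bound.

Let $\tau=\sin(r-\theta)/\sin r$. The function $\xi\mapsto r-\theta$ is concave and increasing, and vanishes at $0$. Since $\sin x/x$ decreases on $(0,\pi)$, the ratio $\tau/\xi$ is nonincreasing in $\xi$. Chebyshev's association inequality for the density $\xi e^{-\xi}$, whose mean is $2$, gives $\E[\xi\tau]\le2\,\E[\tau]$. From $\tau=\cos\theta-\cot r\sin\theta$ and \eqref{eq:cos2} we get $\E[\tau\cos\theta]=1/d$. By Jensen's inequality with weight $\tau$,
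\[
\frac1{d\,a(r)}=\frac{\E[\tau\,\chi(z+\xi)]}{\E[\tau]}\le\chi\Big(z+\frac{\E[\xi\tau]}{\E[\tau]}\Big)\le\chi(z+2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cap}
For $1<R\le\sqrt d$ we have $2\cdot2^L\le d/\sigma_R\le6\cdot2^L$.
\end{lemma}
\begin{proof}
By \eqref{eq:ab}, $1/\sigma_R=(d-1)I(\pi)\,b(\phi)\,\big(R^2/(R^2-1)\big)^{(d-1)/2}$. Wallis' inequalities $\sqrt{2\pi/(d-1)}\le I(\pi)\le\sqrt{2\pi/(d-2)}$ give $2\sqrt d\le(d-1)I(\pi)\le3\sqrt d$. Clearly $b(\phi)\ge1/R$. By \eqref{eq:cos2}, $b(\phi)^2\le\E[\cos^2\theta]\le1/d+b(\phi)/R$. As $1/d\le1/R^2$, this forces $b(\phi)\le2/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $m=m(d,R)$. Theorem~\ref{thm:cp} shows that $m\ge2d$. With $z=\ln(m/d)$, Theorem~\ref{thm:main}, Lemma~\ref{lem:shift} and the concavity of $\chi$ give
\[
\cos\phi=\frac1R\le\sqrt{\chi(z+1)\,\chi(z+2)}\le\frac{\chi(z+1)+\chi(z+2)}2\le\chi(z+3/2).
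\]
Hence $\sigma_R\ge e^{-z-3/2}=e^{-3/2}d/m$. The bounds on $\log m$ follow from Lemma~\ref{lem:cap} and Fact~\ref{fact:BW}, since $\log(2e^{-3/2})>-1.2$.
\end{proof}

\begin{remark}
Taking $R=\sqrt d$ and $m=2d$ gives $\sigma_{\sqrt d}\ge e^{-3/2}/2>1/9$. Since $m(d,R)>d$ always, every covering of $S^{d-1}$ by equal caps of any radius less than $\pi/2$ has density greater than $d/9$.
\end{remark}

\section{Variable Length Quantization}\label{sec:entropy}
Let $H(d,R)$ be the infimum, over $R$-bounded quantizers, of the entropy of $Q(V)$ in bits. Up to one bit, this is the least expected length of a prefix-free message for a uniform input. The estimate must still be unbiased and $R$-bounded for every input.

\begin{theorem}\label{thm:entropy}
If $1<R^2\le d/(3\ln d)$, then
\[
\log\frac d{\sigma_R}-4.5\ \le\ H(d,R)\ \le\ \log\frac d{\sigma_R}+2 .
\]
In particular, $|H(d,R)-L|\le5$.
\end{theorem}

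\begin{proof}
The last statement follows from the first and Lemma~\ref{lem:cap}.

\medskip\noindent{\bf Lower bound:} Let $z_0=\ln(1/\sigma_R)$, $\Lambda=\chi(z_0)/\chi'(z_0)$ and $\nu=\Lambda-z_0+2$. Since $\chi(z_0)=1/R$, Lemma~\ref{lem:shift} and the tangent line of $\chi$ at $z_0$ give, for every $r\in(0,\pi)$,
\begin{equation}\label{eq:tangent}
\frac1{d\,a(r)}\le\chi(z+2)\le\frac{z+\nu}{R\Lambda},\qquad z=\ln\frac1{\sigma(r)} .
\end{equation}
We have $\chi'(z_0)=I(\phi)/\sin^{d-3}\phi$. So by \eqref{eq:ab},
\[
\Lambda=\frac{(d-1)\,b(\phi)\cos\phi}{\sin^2\phi}\ge\frac{d-1}{R^2-1}\ge\frac d{R^2}\ge3\ln d .
\]
Lemma~\ref{lem:cap} gives $z_0\le\ln(6\sqrt d)+\frac{d-1}{2(R^2-1)}<2+\Lambda/6+\Lambda/2$. Hence $\nu>\Lambda/3\ge\ln d$.

Let $Q$ be $R$-bounded, and let $\pi_i=\Pr[Q(V)=c_i]$. Discard the points with $\pi_i=0$, which affects only a null set of inputs. Let $h=\sum_i\pi_i\ln(1/\pi_i)$, and give $c_i$ the weight
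\[
w_i:=\ln(1/\pi_i)+\nu-\ln d>0 .
\]
For $c_i\ne0$ put $u_i=c_i/\|c_i\|$, and let $P$ be the convex hull of the points $u_i/w_i$. By unbiasedness these points positively span $\R^d$, so the origin is interior to $P$. Form the cells of $P$.

Let $T$ be a cell, with facet hyperplane $\{x:\ip yx=1\}$. Then $\ip y{u_i}\le w_i$ for all $i$, with equality for $i\in T$. For almost every $v\in T$,
\[
\sum_{j\in T}w_jt_j(v)=\ip yv=\E\ip y{Q(v)}\le R\sum_i\Pr[Q(v)=c_i]\,w_i .
\]
Now let $T$ be the cell containing $V$ and take expectations. Lemma~\ref{lem:rays} gives $\E\sum_{j\in T}w_ja(r_j)\le R(h+\nu-\ln d)$. Put $z_j=\ln(1/\sigma(r_j))$ and $\Delta_j=z_j+\nu-w_j=\ln\big(d\,\pi_j/\sigma(r_j)\big)$. By \eqref{eq:tangent},
\[
h+\nu-\ln d\ \ge\ \frac\Lambda d\,\E\sum_{j\in T}\frac{w_j}{z_j+\nu}\ =\ \Lambda-\frac1d\,\E\sum_{j\in T}\frac{\Lambda\,\Delta_j}{z_j+\nu}.
\]
Since $\Delta_j\le e^{\Delta_j-1}$ and $0<\Lambda/(z_j+\nu)\le3$, the subtracted term is at most $\frac3e\,\E\sum_{j\in T}\pi_j/\sigma(r_j)$. By \eqref{eq:angles} this is at most $3/e$. Thus $h\ge z_0+\ln d-2-3/e$, and $(2+3/e)/\ln2<4.5$.

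\medskip\noindent{\bf Upper bound:} The hypothesis forces $d\ge5$. Let $n=\lceil3d/\sigma_R\rceil\le3.1\,d/\sigma_R$ and $\varepsilon=2^{-d}$. Draw sets $C_1,\dots,C_k$, each of $n$ independent uniform points on the sphere of radius $R$. Let $C_{k+1}$ be a fixed set of $m(d,R)$ points satisfying \eqref{cond:hull}. On input $v$, take the least index $N(v)$ with $v\in\conv(C_{N(v)})$, and output a random point of that set with mean $v$. For every choice of the sets, this is an $R$-bounded quantizer.

A closed halfspace containing a unit vector contains at least a fraction $\sigma_R$ of the sphere of radius $R$. By Fact~\ref{fact:HLO}, $\Pr[N(v)>i]\le\varepsilon^i$ for $i\le k$.

Assign mass $(1-\varepsilon)\varepsilon^{i-1}/n$ to each point of $C_i$ for $i\le k$, and mass $\varepsilon^k/m(d,R)$ to each point of $C_{k+1}$. The entropy of $Q(V)$ is at most its cross entropy with this distribution. Averaged over the sets, that is at most
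\[
\log n+\log\frac1{1-\varepsilon}+\frac{d\,\varepsilon}{1-\varepsilon}+\varepsilon^k\log m(d,R)\ \le\ \log\frac d{\sigma_R}+1.9+\varepsilon^k\log m(d,R).
\]
Take $k$ large and fix a choice of the sets that is no worse than the average.
\end{proof}

\section{High Resolution Quantization}\label{sec:euclid}
As $R\to1$ the caps become flat, and the problem turns into that of covering $\R^n$, $n=d-1$, by unit balls. The least density $D_n$ is the infimum of the densities of periodic coverings \cite{Rogers}. We show that the constant $e^{-3/2}$ is not optimal here.

\begin{theorem}\label{thm:euclid}
There is an absolute constant $\eta>0$ such that $D_n\ge(e^{-3/2}+\eta)\,n$ for all sufficiently large $n$.
\end{theorem}

Suppose the theorem is false. Then, along a sequence $n\to\infty$, there are periodic coverings by unit balls with centers $c_j$ and density $D\le(e^{-3/2}+o(1))n$. We assume this until the end of the proof. Let $X$ be uniform in a fundamental domain; everything we average is periodic. Define
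\[
z_j(x):=\frac n2\big(1-\|x-c_j\|^2\big)+\frac32,\qquad Z(x):=\{j:z_j(x)>0\},\qquad G_{ij}:=1-\frac12\|c_i-c_j\|^2 .
\]
Dissect the Delaunay cells periodically into simplices without adding vertices. Each simplex has circumradius at most $1$. Let $T=T(X)$ be the simplex containing $X$, identified with its set of vertices, and write $\bE f_j:=\E\frac1{n+1}\sum_{j\in T}f_j$.

The proof uses two lemmas. The first says that the centers in $Z(X)$, seen from $X$, are nearly orthogonal.

\begin{lemma}\label{lem:near}
For a uniformly random vertex $j$ of $T$, the variable $z_j(X)$ converges in law to an exponential variable of mean $1$. Moreover, there are subsets $T^*\subseteq T$ such that
\[
\E\,|Z(X)\setminus T^*|=o(n)\qquad\text{and}\qquad\E\sum_{i,j\in T^*,\,i\ne j}G_{ij}^2=o(n).
\]
\end{lemma}
\begin{proof}
Let $\lambda_j$ be the barycentric coordinates of $X$ in $T$. Given $T$, they are uniform on the standard simplex. In particular $n\lambda_j$ tends in law to an exponential variable, and
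\begin{equation}\label{eq:dirichlet}
\operatorname{Var}_T\Big(\sum_i\lambda_ix_i\Big)=\frac{\sum_ix_i^2}{(n+1)(n+2)}\qquad\text{whenever }\sum_ix_i=0 .
\end{equation}
Let $\rho_j=\|X-c_j\|/(1-\lambda_j)$ be the length of the segment from $c_j$ through $X$ to the opposite facet. In polar coordinates at $c_j$, the integral of $\rho_j^{-n}$ over the simplices with vertex $c_j$ is at most the volume of the unit ball. Hence $\bE\rho_j^{-n}\le D/(n+1)$.

Let $\bar c$ be the centroid of $T$, let $p_j=c_j-\bar c$, and let $s^2=\frac1{n+1}\sum_{j\in T}\|p_j\|^2$. Then $s\le1$, since the circumradius is at most $1$. By \eqref{eq:dirichlet},
\begin{equation}\label{eq:dist}
\E_T\|X-c_j\|^2=\|p_j\|^2+\frac{s^2}{n+2}.
\end{equation}
Given $T$, the variables $\lambda_j$ and $\rho_j$ are independent, and $\E(1-\lambda_j)^2=n/(n+2)$. It follows that $\bE\rho_j^2\le1+3/n$.

Put $y_j=\frac n2(1-\rho_j^2)+\frac32$. Then $\bE y_j\ge0$, while $\bE e^{y_j}\le e^{3/2}\,\bE\rho_j^{-n}\le1+o(1)$. So $\bE[e^{y_j}-1-y_j]\to0$, which implies $\bE|y_j|\to0$. Let $\zeta_j=z_j(X)-n\lambda_j$. From
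\[
z_j(X)=\frac{n+3}2\,(2\lambda_j-\lambda_j^2)+(1-\lambda_j)^2y_j
\]
we get $\bE|\zeta_j|\to0$. This proves the first assertion.

Let $\bar\zeta$ be the average of $\zeta_j$ over $j\in T$. On $T$, the difference $\zeta_j-\bar\zeta$ is an affine function of $X$:
\[
\zeta_j-\bar\zeta=n\sum_{i\in T}\lambda_iF_{ij}+\text{const},\qquad F_{ij}:=\ip{p_i}{p_j}-\mathbf 1_{\{i=j\}}+\frac1{n+1}.
\]
Since $\sum_iF_{ij}=0$, Fact~\ref{fact:lc} and \eqref{eq:dirichlet} give $(\sum_iF_{ij}^2)^{1/2}=O(\E_T|\zeta_j-\bar\zeta|)$. Thus $\bE(\sum_iF_{ij}^2)^{1/2}\to0$. Define
\[
T^*:=\Big\{j\in T:\ \E_T|\zeta_j|\le1,\ \ \sum_{i\in T}F_{ij}^2\le\varepsilon_n\Big\},
\]
where $\varepsilon_n\to0$ slowly enough that $\E|T\setminus T^*|=o(n)$.

For $j\in T^*$ we have $|\E_Tz_j(X)|\le2$, so \eqref{eq:dist} gives $\|p_j\|^2=1+O(1/n)$. Therefore $G_{ij}=F_{ij}+O(1/n)$ for distinct $i,j\in T^*$. The sum of $G_{ij}^2$ over these pairs is at most $2(n+1)\varepsilon_n+O(1)=o(n)$.

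Finally, $\E|Z(X)|=D(1+3/n)^{n/2}\le n+o(n)$, while the first assertion gives $\E|Z(X)\cap T^*|\ge n-o(n)$. Subtracting finishes the proof.
\end{proof}

The second lemma says that a large family of directions is far from orthogonal, in a way that survives the removal of a few of them.

\begin{lemma}\label{lem:weights}
Let $\omega_1,\dots,\omega_N$ be unit vectors in $\R^n$. Put $K_{ij}=\ip{\omega_i}{\omega_j}^2$ if $i\ne j$ and $\ip{\omega_i}{\omega_j}\ge-1/2$, and $K_{ij}=0$ otherwise. There is a symmetric matrix $W$ with $0\le W_{ij}\le K_{ij}$, with all row sums at most $1$, and with $\sum_{i,j}W_{ij}\ge N-6n$.
\end{lemma}
\begin{proof}
Choose $W$ to maximize $\sum W_{ij}$ under the other conditions. Let $S$ be the set of rows with sum less than $1$. By maximality, $W_{ij}=K_{ij}$ for $i,j\in S$. The matrix $\sum_{i\in S}\omega_i\omega_i^{\mathsf T}$ has trace $|S|$, so $\sum_{i,j\in S}\ip{\omega_i}{\omega_j}^2\ge|S|^2/n$. Also $\sum_{i,j\in S}\ip{\omega_i}{\omega_j}^3=\|\sum_{i\in S}\omega_i^{\otimes3}\|^2\ge0$. The polynomial $t^2+2t^3$ is negative for $t<-1/2$ and at most $3t^2$ for $t\le1$. Hence
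\[
\frac{|S|^2}n\le\sum_{i,j\in S}\Big(\ip{\omega_i}{\omega_j}^2+2\ip{\omega_i}{\omega_j}^3\Big)\le3|S|+3\sum_{i,j\in S}K_{ij}\le6|S| .
\]
So $|S|\le6n$, and each of the other rows has sum $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $X'$ be uniform in a fundamental domain, let $g$ be an independent standard Gaussian vector, and set $X=X'+6g/n$. Modulo the periods, $X$ is also uniform and independent of $g$. For every $x$,
\begin{equation}\label{eq:step}
z_j(x\pm6g/n)=z_j(x)\pm6\ip g{c_j-x}-18\|g\|^2/n .
\end{equation}
Let $A=\{j:-30\le z_j(X')\le-4\}$. This set depends only on $X'$, and $1\le\|c_j-X'\|\le1+O(1/n)$ for $j\in A$.

We first show that $A$ is often large. Let $j$ be a uniformly random vertex of $T(X)$. By Lemma~\ref{lem:near} and \eqref{eq:step}, $z_j(X')$ converges in law to $\xi+6g_1-18$, with $\xi$ exponential and $g_1$ an independent standard normal. This limit has mean $-17$ and variance $37$. By Chebyshev's inequality it lies in $(-30,-4)$ with probability at least $1-37/169>3/4$. So for large $n$,
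\[
\E\,|A\cap Z(X)\cap T(X)|\ge3n/4 .
\]
On the other hand, given $X'$, each $j\in A$ belongs to $Z(X)$ with probability at most $\Pr[6g_1>22]+o(1)\le1/100$. Therefore $3n/4\le(n+1)\Pr[|A|\ge25n]+n/4$, and $\Pr[|A|\ge25n]\ge1/3$.

Apply Lemma~\ref{lem:weights} to the directions $\omega_j=(c_j-X')/\|c_j-X'\|$, $j\in A$. Taking the maximizer of least Euclidean norm makes $W$ a measurable function of $X'$, and
\[
\E\sum_{i,j\in A}W_{ij}\ge19n/3 .
\]
If $W_{ij}>0$, then $\ip g{\omega_i}$ and $\ip g{\omega_j}$ have correlation in $[-1/2,1]$. Given $X'$, both exceed $9$ with probability at least an absolute constant $p_0>0$. If they do, and $\|g\|^2\le1.1n$, then \eqref{eq:step} puts both $i$ and $j$ in $Z(X)$. Hence
\begin{equation}\label{eq:many}
\E\sum_{i,j\in A\cap Z(X)}W_{ij}\ \ge\ (p_0-o(1))\,\frac{19n}3 .
\end{equation}

We now bound the same sum from above. For $i,j\in A$ we have $\ip{\omega_i}{\omega_j}=G_{ij}+O(1/n)$, so $W_{ij}\le2G_{ij}^2+O(n^{-2})$. Use this for the pairs inside $T^*$, and use the row sums for all other pairs:
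\[
\sum_{i,j\in A\cap Z(X)}W_{ij}\ \le\ 2\sum_{i,j\in T^*,\,i\ne j}G_{ij}^2+O(1)+2\,|Z(X)\setminus T^*| .
\]
By Lemma~\ref{lem:near} the right side has expectation $o(n)$, which contradicts \eqref{eq:many}.
\end{proof}

\begin{remark}
For fixed $d$ we have $\liminf_{R\to1}m(d,R)\,\sigma_R\ge D_{d-1}$. Indeed, place a cube of side $(\ell+4)\phi$ at random in a tangent space and map it to the sphere, with distortion tending to $1$. For some placement, the density of centers in its image is at most the average. These centers cover the concentric cube of side $\ell\phi$ with balls of radius $(1+o(1))\phi$. Tile $\R^{d-1}$ with that cube, and let $\phi\to0$ and then $\ell\to\infty$. So Theorem~\ref{thm:euclid} improves the constant in Theorem~\ref{thm:bits} when $d$ is large and $R$ is close enough to $1$.
\end{remark}

\section{Conclusion}
Unbiased quantization with a fixed point set costs at least $\log d-O(1)$ bits more than the volume bound predicts, at every level of variance. This determines the optimal entropy within an additive constant for $R^2\le d/(3\ln d)$, and the optimal fixed length within a doubly logarithmic term. Among schemes with $2d$ points, the cross-polytope is exactly optimal.

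Some questions remain open. Closing the fixed length gap as $R\to1$ would require the order of $D_n$, which lies between $n$ and $n\ln n$. Theorem~\ref{thm:euclid} improves only the constant, and we have not computed $\eta$. We also do not prove the simplex bound in its exact form, which would show that the $600$-cell is an optimal quantizer. Finally, the scheme in Theorem~\ref{thm:entropy} is not computationally efficient, and it would be useful to approach its cost with a fast encoder.

\end{document}
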